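\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Radd}{\mathfrak{R}_{\mathrm{add}}}
\newcommand{\Rlip}{\mathfrak{R}_{\mathrm{Lip}}}

\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Additive Structure Does Not Lift the Curse of Dimensionality\\ in Online Reinforcement Learning}
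\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the optimal $Q$-function of an episodic MDP is Lipschitz on a $d$-dimensional space, discretization achieves regret of order $K^{(d+1)/(d+2)}$ over $K$ episodes. The usual remedy for this dependence on $d$ is to model the value function as a sum of simple terms, as in additive models, tile coding and factored approximations. In regression and contextual bandits the remedy removes $d$ from the exponent. We prove that in reinforcement learning it leaves the exponent unchanged. Even when $Q_h^\star$ is exactly a sum of $d$ univariate Lipschitz functions, every algorithm suffers regret $K^{(d+1)/(d+2)}$ up to logarithmic factors. This holds with two actions, known transitions and a horizon of order $\log^2K$, and the corresponding sample bound holds with a simulator.

More generally, we determine the minimax regret when $Q_h^\star$ is a sum of a fixed number of terms, each Lipschitz in its own arbitrary metric. Up to logarithms and a power of the horizon, it equals the regret of discretizing the joint metric and ignoring the sum. In particular, a tile coding with a fixed number of tilings is as hard to learn as the lookup table over all of its cells. With a simulator and $d\ge3$, the order $\log^2K$ of the horizon cannot be reduced.
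\end{abstract}

\section{Introduction}

Discretization is among the few approaches to reinforcement learning (RL) in continuous spaces whose guarantees need no assumption on the dynamics. Sinclair, Banerjee and Yu~\cite{SBY} show that their adaptive algorithm \textsc{AdaQL} requires only Lipschitz optimal value functions. Its regret grows as $K^{(z+1)/(z+2)}$, where $z$ is the zooming dimension. Zooming does not remove the dimension of the state space, so the number of episodes needed remains exponential in the number of state variables. Those authors attribute this cost to the nonparametric setting.

The systems that motivate their work try to avoid the cost by \emph{adding} several small tables. A cerebellar model articulation controller (CMAC), also called a tile coding, overlays a few coarse partitions and sums one weight from each~\cite{Albus,Sutton,Ipek}. Statistics supports this design. A sum of univariate functions can be estimated at the one-dimensional rate in any fixed dimension~\cite{Stone}, and the gain carries over to contextual bandits~\cite{FR}. This raises a basic question:
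\begin{center}
\emph{If $Q_h^\star$ really is a sum of simple terms, can any algorithm beat discretization?}
\end{center}

\subsection{Our Contributions}

We show that no algorithm can improve the exponent. The result holds in every dimension, for the natural features, and with the smallest nontrivial action set.

\begin{informaltheorem}
Suppose there are two actions and $Q_h^\star(\cdot,a)$ is a sum of $t=O(1)$ functions, where the $l$-th is Lipschitz in a known pseudometric $\D_l$. Let $N_r$ be the $r$-packing number of the joint metric $\max_l\D_l$. Once $H$ exceeds a constant multiple of $\log^2K$, the minimax regret is
\[
\sup_{0<r\le1}\min\big\{rK,\sqrt{N_rK}\big\}
\]
up to logarithmic factors and a power of $H$. For sums of univariate functions on $[0,1]^d$ this is $K^{(d+1)/(d+2)}$.
\end{informaltheorem}

The upper bound is the known guarantee for discretization. Our contribution is the lower bound. We hide a reward at one of about $n^d$ points of a grid, and design known dynamics under which the resulting $Q_h^\star$ is exactly a sum of $d$ tables of size $n$. The additive model is then correct, yet it is of no help in finding the reward. Table~\ref{tab} shows that the effect is caused by the horizon.

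\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Assumption on $Q_h^\star$ & Horizon & Regret & Source\\
\midrule
Lipschitz & any & $\lesssim H^{5/2}K^{\frac{d+1}{d+2}}$ & \cite{SS,SBY}\\
Additive Lipschitz & $o(\log K)$ & $\le K^{2/3+o(1)}$ & Theorem~\ref{thm:short}\\
Additive Lipschitz & $\ge32d^2\log_2^2K$ & $\gtrsim K^{\frac{d+1}{d+2}}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{\em Regret on $[0,1]^d$ with two actions and fixed $d$, omitting logarithmic factors.}
\label{tab}
\end{table}

\subsection{Motivating Examples}

\noindent\textbf{Tile Coding}: Each of $t$ tilings defines a pseudometric equal to zero within a tile and one across tiles. Memory controllers have used this architecture to fit a $Q$-function on chip~\cite{Ipek}. With $n$ tiles per tiling it stores $tn$ weights per action and distinguishes up to $n^t$ cells.

\medskip\noindent\textbf{Separable Approximations}: In resource allocation and in factored MDPs, values are commonly written as sums of terms that each involve a few state variables~\cite{GKPV}. Here $\D_l$ is the distance in the variables of the $l$-th term.

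\medskip\noindent\textbf{Other Low-Complexity Classes}: Smooth additive functions have bounded mixed derivatives, which is the hypothesis behind sparse grids~\cite{BG}. They also have tensor-train rank at most two. Our lower bounds pass to any class containing them.

\subsection{Related Work}

\noindent\textbf{Nonparametric Algorithms}: Fixed and adaptive discretization for Lipschitz $Q_h^\star$ are analyzed in~\cite{SS,CK,SBY}, and state aggregation in~\cite{DVZ}. The matching lower bounds come from contextual bandits. They use $d$-dimensional bumps, which are not additive, and by Theorem~\ref{thm:short} no one-step instance can replace them. Faster rates are known when the Bellman operator or the model is smooth~\cite{Maran,HS}.

\medskip\noindent\textbf{Linear Realizability}: The closest work to ours shows that linearity of $Q_h^\star$ alone does not permit efficient learning. The instances in~\cite{WAS,WWK} have exponentially many actions. Those in~\cite{WSG} have polynomially many, and that paper also gives a polynomial planner for a constant number of actions under deterministic transitions. These lower bounds design the features together with the MDP. We are given the features, use two actions, and find the exact exponent. From~\cite{WAS} we borrow the idea of shrinking the signal geometrically along the episode while a rarely found reward pays the difference.

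\medskip\noindent\textbf{Additional Structure}: The cost of a linear model is polynomial in its number of weights under Bellman completeness~\cite{Zanette}, or when $V_h^\star$ is linear as well~\cite{Du}. For low-rank $Q_h^\star$, savings are obtained in~\cite{Shah}, and~\cite{SCY} identifies a barrier at long horizons and overcomes it under stronger assumptions.

\medskip\noindent\textbf{Tools}: Reducing a statement about a polynomial to its value at a random point comes from interactive proofs~\cite{LFKN}. Our embedding uses ball growing~\cite{Awerbuch} and a simple form of hashing for block sources~\cite{CG}. The bounds for short horizons use trajectory trees~\cite{KMN}.

\subsection{Outline of Paper}

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:construction} describes the hard instances. The results are stated in Section~\ref{sec:results} and sketched in Section~\ref{sec:sketch}. Full proofs are in Appendices~\ref{app:grid}--\ref{app:short}.

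\section{Preliminaries}\label{sec:prelim}

\subsection{MDP and Regret}

We consider episodic MDPs with state space $\S$, actions $\{0,1\}$, horizon $H$, transition kernels $T_h$, and rewards in $[0,1]$ with means $r_h$. The optimal values satisfy $V^\star_{H+1}=0$ and
\[
Q_h^\star(x,a)=r_h(x,a)+\E_{Y\sim T_h(\cdot\mid x,a)}[V_{h+1}^\star(Y)],\qquad V_h^\star(x)=\max_aQ_h^\star(x,a).
\]
In episode $k\in[K]$ the agent receives an initial state $X_1^k$ from a sequence fixed in advance, and follows a policy $\pi^k$ chosen from past observations. Its regret is $\sum_k\big(V_1^\star(X_1^k)-V_1^{\pi^k}(X_1^k)\big)$.

We also consider agents with a \emph{simulator}. Such an agent adaptively queries arbitrary triples $(h,x,a)$ and sees a sampled reward and next state for each. It then returns a policy $\pi$, whose \emph{suboptimality} is $\sup_x(V_1^\star(x)-V_1^\pi(x))$.

\subsection{Metric Space and Lipschitz Assumptions}

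Let $\D_1,\dots,\D_t$ be known pseudometrics on $\S$ and set $\D=\max_l\D_l$. We give $\S$ the Borel structure of $\D$. Let $N_r$ be the largest number of points at pairwise $\D$-distance at least $r$, assumed finite for all $r>0$.

\begin{assumption}[Additive Lipschitz]\label{ass}
For all $h$ and $a$ we have $Q_h^\star(\cdot,a)=\frac1t\sum_{l=1}^tf_{h,a,l}$, where $f_{h,a,l}$ is $1$-Lipschitz with respect to $\D_l$.
\end{assumption}

Let $\Radd(K,H)$ be the minimax expected regret under Assumption~\ref{ass}. Let $\Rlip(K,H)$ be the minimax expected regret when each $Q_h^\star(\cdot,a)$ is only required to be $1$-Lipschitz with respect to $\D$. This weaker requirement is the model-free Lipschitz assumption of~\cite{SBY}. Define
\[
\Psi(K)=\sup_{0<r\le1}\min\big\{rK,\sqrt{N_rK}\big\}.
\]
The \emph{additive model on $[0,1]^d$} is the case $t=d$ with $\D_l(x,x')=|x_l-x_l'|$. Throughout, $C$ denotes an absolute constant that may change between lines. The symbols $\lesssim$ and $\gtrsim$ hide factors polylogarithmic in $H$ and $K$ when $t$ and the smoothness are fixed.

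\section{Construction}\label{sec:construction}

We build a family of finite MDPs $\M_\theta$ indexed by a secret $\theta=(\theta_1,\dots,\theta_d)$. A state has $d$ coordinates, and coordinate $l$ has room for little more than a guess of $\theta_l$. The episode repeats three operations.
\begin{enumerate}
\item \textit{(Guess)}: Each coordinate holds a short test on $\theta$, and the agent extends it with a guess of $\theta_l$.
\item \textit{(Mix)}: A bonus is paid if all tests and guesses are right. The remaining value is spread over the coordinates at a smaller scale.
\item \textit{(Forget)}: Each coordinate is reduced to a short test again, which frees room for the next guess.
\end{enumerate}

\subsection{Tests and Claims}

Fix $d\ge1$, integers $m_1,\dots,m_d\ge1$ with maximum $m$, and a power of two $q\ge4d^2m(m+1)$. Let $\Theta_l$ be the set of polynomials over $\FF_q$ with degree at most $m_l$ and zero constant term. Put $\Theta=\prod_l\Theta_l$ and
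\[
M=|\Theta|=q^{m_1+\dots+m_d},\quad \lambda=\frac q{q-m},\quad \gamma=1-\frac1{2d},\quad L=(m+1)(\log_2q+1).
\]
When an order on $\FF_q$ is needed, we label its elements $0,\dots,q-1$.

\begin{definition}
For $u\in\FF_q^d$ and $v\in\FF_q$, the \textbf{test} $E_{u,v}$ is the function $\theta\mapsto\Ind{\sum_l\theta_l(u_l)=v}$. The \textbf{blank test} is the zero function.

Given $E_{u,v}$ and a guess $g\in\Theta_l$, the \textbf{claim} $B=B(u,v,g)$ on coordinate $l$ is the list of tests
\[
B_\tau=E_{u[l\to\tau],\;v-g(u_l)+g(\tau)},\qquad\tau\in\FF_q,
\]
where $u[l\to\tau]$ is $u$ with its $l$-th entry replaced by $\tau$. The \textbf{blank claim} lists $q$ blank tests. The \textbf{score} of a claim is the function $S_B=\sum_\tau B_\tau$.
\end{definition}

\begin{lemma}\label{lem:score}
Let $B=B(u,v,g)$ be a claim on coordinate $l$. If $E_{u,v}(\theta)=1$ and $\theta_l=g$, then $S_B(\theta)=q$. Otherwise $S_B(\theta)\le m$.
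\end{lemma}
\begin{proof}
We have $B_\tau(\theta)=1$ exactly when
\[
(\theta_l-g)(\tau)+\Big(\sum_{i\ne l}\theta_i(u_i)+g(u_l)-v\Big)=0.
\]
The left side is a polynomial in $\tau$ of degree at most $m$. Since $\theta_l-g$ has no constant term, it is the zero polynomial exactly when $\theta_l=g$ and $E_{u,v}(\theta)=1$. Otherwise it has at most $m$ roots.
\end{proof}

\subsection{Circuits}

Each coordinate moves through small decision graphs of the following kind.

\begin{definition}
A \textbf{circuit} is a finite acyclic graph in which each leaf $z$ carries a function $\val(z)$ on $\Theta$. Every other node $z$ has two \textbf{arms} $a\in\{0,1\}$. An arm consists of a number $c(z,a)$ and a distribution $P(z,a)$ over successors, neither depending on $\theta$. Pointwise on $\Theta$ we set
\[
\val(z,a)=c(z,a)+\E_{z'\sim P(z,a)}[\val(z')],\qquad\val(z)=\max_a\val(z,a).
\]
The \textbf{height} of a node is the length of its longest path to a leaf. By convention, both arms of a leaf stay at that leaf with $c=0$.
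\end{definition}

A maximum of $f\ge2$ expressions, each a constant plus a convex combination of node values, is computed by a balanced binary tree with $f-1$ nodes and depth $\lceil\log_2f\rceil$. We specify circuits through such maxima, and we write a node for its value.

\medskip\noindent\textbf{Guess Circuit}: For coordinate $l$, the leaves are the claims $B$ on $l$, with value $S_B/(q-m)$. Each test $E_{u,v}$ has a root that computes the right side of
\begin{equation}\label{eq:guess}
E_{u,v}=\max\Big\{0,\ \max_{g\in\Theta_l}\frac{S_{B(u,v,g)}-m}{q-m}\Big\},
\end{equation}
where $0$ is the blank claim. The equality follows from Lemma~\ref{lem:score}. The root of the blank test is the blank claim.

\medskip\noindent\textbf{Forget Circuit}: For coordinate $l$, the leaves are the tests, and $0$ now denotes the blank test. There are three kinds of maxima.
\begin{itemize}
\item The \emph{start node} is $\max_{v\in\FF_q}E_{(1,\dots,1),v}$, with $q/2$ values of $v$ under each arm.
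\item If $d\ge2$, each tuple of tests $\mathbf E=(E_1,\dots,E_d)$ has a \emph{drop node} $D_{\mathbf E}=\max_{i\in[d]}\frac1{d-1}\sum_{i'\ne i}E_{i'}$.
\item For each claim $B$ on $l$, $1\le j\le m+1$ and $0\le\sigma\le q$, there is a \emph{counting node}:
\begin{equation}\label{eq:count}
\begin{aligned}
U_{B,1,\sigma}&=\max\Big\{0,\ \max_{\tau\ge\sigma}B_\tau\Big\},\\
U_{B,j,\sigma}&=\max\Big\{0,\ \max_{\tau\ge\sigma}\Big(\tfrac1jB_\tau+\tfrac{j-1}jU_{B,j-1,\tau+1}-\tfrac1j\Big)\Big\}\qquad(j\ge2).
\end{aligned}
\end{equation}
For $\sigma=q$ the node is the blank test.
\end{itemize}
Lemma~\ref{lem:circuits} shows that $U_{B,j,0}=\frac1j\Ind{S_B\ge j}$.

\medskip\noindent\textbf{Gates}: These are extra nodes whose arms lead into the forget circuit. Both arms of the gate $G_{\mathbf E}$ lead to $D_{\mathbf E}$ with $c=0$. For $1\le j\le m+1$, arm $0$ of the gate $W_{B,j}$ leads to the blank test with $c=0$. Its arm $1$ has $c=-\frac{d-1}{d(m+1)}$, and leads to $U_{B,j,0}$ with probability $\frac j{m+1}$ and to the blank test otherwise. Thus
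\begin{equation}\label{eq:gate}
\val(W_{B,j},0)=0,\qquad\val(W_{B,j},1)=\frac1{m+1}\Big(\Ind{S_B\ge j}-\frac{d-1}d\Big).
\end{equation}

\subsection{Transitions and Rewards}

A state is a tuple $z=(z_1,\dots,z_d)$ of nodes. The episode runs through rounds of $2dL+2$ steps and is cut off at step $H$. Step $h$ has a set $J_h$ of moving coordinates. Each round consists of the following parts, in order.
\begin{itemize}
\item A \emph{forget phase}. Coordinate $1$ makes $L$ moves in its forget circuit, then coordinate $2$ does, and so on. Here $|J_h|=1$. Each coordinate ends at a test, which we identify with its root in the guess circuit.
\item A \emph{guess phase}, which does the same in the guess circuits. Each coordinate ends at a claim.
\item A \emph{mixing step}, with $J_h=\emptyset$, which sends the coordinates to gates.
\item A \emph{gate step}, with $J_h=[d]$.
\end{itemize}
The state set at step $h$ is the full product $\prod_l\Sigma_{h,l}$. Within a phase, $\Sigma_{h,l}$ contains the nodes of the current circuit whose height is at most the number of moves coordinate $l$ has left. At mixing steps it contains all claims on $l$, and at gate steps all gates of $l$. The initial state has the start node in coordinate $1$ and the blank test elsewhere.

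Fix $0<\alpha\le1/(8d)$. Let $\alpha_h=\alpha\gamma^i$, where $i$ is the number of mixing steps strictly before $h$. Define the additive function
\[
F_h(z,a)=\sum_{l\in J_h}\val(z_l,a)+\sum_{l\notin J_h}\val(z_l).
\]
In $\M_\theta$ all functions are evaluated at $\theta$. Rewards are Bernoulli and independent of the next state.

\medskip\noindent\textbf{Ordinary Steps}: If $h<H$ is not a mixing step, each coordinate $l\in J_h$ moves according to $P(z_l,a)$ and the others stay. The mean reward is $\frac12+\alpha_h\sum_{l\in J_h}c(z_l,a)$.

\medskip\noindent\textbf{Mixing Steps}: If $h<H$ is a mixing step, the state is a tuple of claims $(B^1,\dots,B^d)$ and the action is ignored. The mean reward is
\begin{equation}\label{eq:bonus}
\tfrac12+\alpha_h\lambda^{1-d}\prod_l\Ind{S_{B^l}=q}.
\end{equation}
The next state is drawn as follows.
\begin{enumerate}
\item[(i)] If $d\ge2$, each $\tau\in\FF_q^d$ is chosen with probability $\frac{\lambda(d-1)}{\gamma dq^d}$. Every coordinate then goes to $G_{\mathbf E}$, where $\mathbf E=(B^1_{\tau_1},\dots,B^d_{\tau_d})$.
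\item[(ii)] Each $j\in\{1,\dots,q\}^d$ with $\min_lj_l\le m$ is chosen with probability $\frac{\lambda(m+1)}{\gamma q^d}$. Coordinate $l$ then goes to $W_{B^l,\min\{j_l,m+1\}}$.
\item[(iii)] With the remaining probability, every coordinate goes to $W_{\mathrm{blank},1}$.
\end{enumerate}
Our choice of $q$ gives $\lambda\le(1-\frac1{4d})^{-1}$. Hence the total probability of (i) and (ii) is at most
\[
\frac\lambda\gamma\Big(1-\frac1d+\frac{dm(m+1)}q\Big)\le\frac{1-\frac3{4d}}{(1-\frac1{4d})(1-\frac1{2d})}\le1.
\]

\noindent\textbf{Last Step}: At $h=H$ the mean reward is $\frac12+\alpha_HF_H(z,a)$.

\medskip The transitions do not depend on $\theta$. We write $r_h^\theta$ for the mean rewards. The \emph{reference rewards} $r_h^\circ$ equal $\frac12$ at mixing steps and at the last step, and agree with $r_h^\theta$ elsewhere. They too do not depend on $\theta$.

\section{Main Results}\label{sec:results}

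\subsection{Minimax Regret}

\begin{theorem}\label{thm:main}
Let $\D_1,\dots,\D_t$ be any pseudometrics as in Section~\ref{sec:prelim}, let $K\ge2$, and let $H\ge32t^2\log_2^2K$. Then
\[
\frac{\Psi(K)}{(2t\log_2K)^{Ct^3}}\ \le\ \Radd(K,H)\ \le\ \Rlip(K,H)\ \lesssim\ H^{5/2}\,\Psi(K).
\]
The lower bound holds on a family of MDPs with common, known transitions and a common initial state. Every agent making $K$ simulator queries has, on some member of this family, expected suboptimality at least $1/K$ times the left side.
\end{theorem}

\begin{corollary}[Additive Models]\label{cor:add}
Fix $d$ and let $H\ge32d^2\log_2^2K$. The additive model on $[0,1]^d$ satisfies
\[
K^{\frac{d+1}{d+2}}\lesssim\Radd(K,H)\lesssim H^{5/2}K^{\frac{d+1}{d+2}}.
\]
Suppose instead that $Q_h^\star(\cdot,a)$ is a constant plus an average of $d$ univariate functions of H\"older $C^\beta$ norm at most one, for a fixed $\beta>0$. Then the minimax regret is $\gtrsim K^{(d+\beta)/(d+2\beta)}$.
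\end{corollary}

\begin{corollary}[Tile Coding]\label{cor:tile}
Fix $t$ and let $H\ge32t^2\log_2^2K$. For any $t$ tilings whose common refinement has $N\le K$ nonempty cells,
\[
\sqrt{NK}\lesssim\Radd(K,H)\lesssim H^{5/2}\sqrt{NK}.
\]
\end{corollary}

\noindent\textbf{Comparison to Discretization}: The upper bound in Corollary~\ref{cor:add} is attained by \textsc{AdaQL}~\cite{SBY}, which makes no use of additivity. Its exponent is therefore optimal on a class with metric entropy of order $d/\epsilon$, just as it is on the Lipschitz class with entropy of order $\epsilon^{-d}$. For $\beta>1$ the lower bound has the exponent usually associated with unstructured smooth functions of $d$ variables. We do not prove a matching upper bound in that case.

\medskip\noindent\textbf{Metric Specific Guarantees}: Theorem~\ref{thm:main} holds for each given collection of metrics, with no product or doubling structure. For a fixed number of tilings, their design affects the minimax regret only through the number of cells, up to the stated factors.

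\medskip\noindent\textbf{Comparison to Parametric Methods}: A tile coding with $n$ tiles per tiling is a linear model with $2tn$ weights. Under Bellman completeness its regret is $\sqrt K$ times a polynomial in $tn$ and $H$, up to logarithms~\cite{Zanette}. Without completeness it can be $n^{t/2}\sqrt K$. So no bound of fixed polynomial degree survives, even with two actions.

\subsection{The Role of the Horizon}

For short episodes additivity does remove the dimension from the exponent.

\begin{theorem}\label{thm:short}
For the additive model on $[0,1]^d$ and all $H$ and $K$,
\[
\Radd(K,H)\le C\sqrt d\,H^2\,2^{H/2}K^{2/3}.
\]
With a simulator, $(2d)^{C\sqrt H}\epsilon^{-4}$ queries suffice for expected suboptimality $\epsilon\in(0,1)$.
\end{theorem}

\noindent\textbf{A Threshold at $\log^2K$}: Fix $d\ge3$ and allow $K$ simulator queries. If $H=o(\log^2K)$, suboptimality $K^{-1/4+o(1)}$ is attainable. If $H\ge32d^2\log_2^2K$, no agent does better than $K^{-1/(d+2)-o(1)}$. The horizon in the simulator statement of Theorem~\ref{thm:main} thus has the optimal order.

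\section{Proof Sketch}\label{sec:sketch}

\subsection{Additivity of the Value Function (Appendix~\ref{app:grid})}

The construction rests on the identity
\begin{equation}\label{eq:drop}
\sum_lb_l=\max_i\sum_{l\ne i}b_l+\prod_lb_l,\qquad b\in\{0,1\}^d.
\end{equation}
Think of $b_l$ as the correctness of the $l$-th claim. The product can be paid as a reward, because it is nonzero for at most one secret out of $M$. What remains has only $d-1$ terms, so it can be spread over $d$ coordinates at a smaller scale. Fingerprints let us repeat this without enlarging the state. After $O(d\log M)$ rounds the remaining signal is too weak to detect.

With two actions we cannot offer the maximum in \eqref{eq:drop} directly. We apply the identity to fingerprints instead, since all $d$ of them fit in one coordinate. The product then includes accidental agreements. These carry little weight, and the counting nodes account for them exactly.

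\begin{lemma}\label{lem:grid}
Suppose $H\ge32d^2\log_2^2M$. Then the following hold.
\begin{enumerate}
\item[(a)] $|\Sigma_{h,l}|\le q^{m_l+(d+3)^2}$ for all $h$ and $l$.
\item[(b)] In $\M_\theta$ we have $Q_h^\star(z,a)=\frac{H-h+1}2+\alpha_hF_h(z,a)$ at every state. Each of the $d$ terms of $\alpha_hF_h$ is at most $2\alpha$ in absolute value.
\item[(c)] $\sum_{h=1}^H\max_{z,a}\frac1M\sum_\theta\big(r_h^\theta(z,a)-r_h^\circ(z,a)\big)^2\le6d^2\alpha^2/M$.
\item[(d)] At the initial state the two action values differ by $\alpha$. Each action is optimal for half of the secrets.
\end{enumerate}
\end{lemma}

\subsection{Embedding in a Metric Space (Appendix~\ref{app:embed})}

We show that any $N$ separated points contain, after merging points within each metric, a full grid with $N/\mathrm{polylog}$ points. Rounding each coordinate at random extends the finite MDPs to all of $\S$ and preserves additivity.

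\subsection{Regret Bound (Appendix~\ref{app:regret})}

By (c), the agent needs about $M/\alpha^2$ episodes to tell $\M_\theta$ from the reference. By (d), it loses about $\alpha$ per episode until then. Up to logarithms the embedding allows $\alpha\le r$ and $M=N_r$, which gives $\min\{rK,\sqrt{N_rK}\}$.

\section{Conclusion}

We determined the minimax regret for additive Lipschitz value functions and found it to be that of plain discretization. Any improvement in the exponent from tile coding or separable models must rest on more than the form of $Q_h^\star$, for instance on a short horizon or on structure in the dynamics.

Several questions remain. The transitions of our instances have Lipschitz constants that grow with $K$, so additivity may help under uniformly smooth dynamics. The online exponent is not determined for horizons between $\log K$ and $\log^2K$. Finally, we have not optimized the factors $H^{5/2}$ and $(2t\log_2 K)^{Ct^3}$, and the latter makes the result an asymptotic one for a fixed number of terms.

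\begin{thebibliography}{99}\small
\bibitem{Albus} J.~Albus. A new approach to manipulator control: the cerebellar model articulation controller (CMAC). \emph{J. Dyn. Syst. Meas. Control}, 1975.
\bibitem{Awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 1985.
\bibitem{BC} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{BG} H.-J.~Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numerica}, 2004.
\bibitem{CK} T.~Cao and A.~Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. \emph{NeurIPS}, 2020.
\bibitem{CG} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.}, 1988.
\bibitem{DVZ} S.~Dong, B.~Van Roy, and Z.~Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
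\bibitem{Du} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: a structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem{FR} D.~Foster and A.~Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{GKPV} C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman. Efficient solution algorithms for factored MDPs. \emph{JAIR}, 2003.
\bibitem{HS} H.~Hu and D.~Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
\bibitem{Ipek} E.~Ipek, O.~Mutlu, J.~Mart\'inez, and R.~Caruana. Self-optimizing memory controllers: a reinforcement learning approach. \emph{ISCA}, 2008.
\bibitem{KMN} M.~Kearns, Y.~Mansour, and A.~Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NeurIPS}, 1999.
\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 1992.
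\bibitem{Maran} D.~Maran, A.~M.~Metelli, M.~Papini, and M.~Restelli. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. \emph{NeurIPS}, 2024.
\bibitem{SCY} T.~Sam, Y.~Chen, and C.~L.~Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. \emph{SIGMETRICS}, 2023.
\bibitem{Shah} D.~Shah, D.~Song, Z.~Xu, and Y.~Yang. Sample efficient reinforcement learning via low-rank matrix estimation. \emph{NeurIPS}, 2020.
\bibitem{SBY} S.~Sinclair, S.~Banerjee, and C.~L.~Yu. Adaptive discretization in online reinforcement learning. arXiv:2110.15843, 2021.
\bibitem{SS} Z.~Song and W.~Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.
\bibitem{Stone} C.~Stone. Additive regression and other nonparametric models. \emph{Ann. Statist.}, 1985.
\bibitem{Sutton} R.~Sutton. Generalization in reinforcement learning: successful examples using sparse coarse coding. \emph{NeurIPS}, 1995.
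\bibitem{WWK} Y.~Wang, R.~Wang, and S.~Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. \emph{NeurIPS}, 2021.
\bibitem{WAS} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem{WSG} G.~Weisz, C.~Szepesv\'ari, and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.
\bibitem{Zanette} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Properties of the Construction}\label{app:grid}

\begin{lemma}\label{lem:circuits}
The counting nodes satisfy $U_{B,j,\sigma}=\frac1j\Ind{\sum_{\tau\ge\sigma}B_\tau\ge j}$. Every node of the guess and forget circuits has height at most $L$. All node and arm values lie in $[-1,2]$, and all constants $c(z,a)$ lie in $[-1,0]$.
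\end{lemma}
\begin{proof}
The formula is clear for $j=1$. Assume it for $j-1$. Then the expression indexed by $\tau$ in \eqref{eq:count} equals
\[
\frac1j\Big(B_\tau+\Ind{\textstyle\sum_{\tau'>\tau}B_{\tau'}\ge j-1}-1\Big).
\]
This is $1/j$ if $B_\tau=1$ and at least $j-1$ later tests pass, and it is at most $0$ otherwise. Some $\tau\ge\sigma$ is of the first kind exactly when $\sum_{\tau\ge\sigma}B_\tau\ge j$.

The tree for \eqref{eq:guess} has depth at most $m\log_2q+1$. A counting node sits above at most $m+1$ nested trees, each of depth at most $\log_2q+1$. Start and drop nodes have height at most $\log_2q$. The bounds on values and constants follow from the definitions and $m\le q/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
\textit{(a)} There are at most $q^{d+2}$ tests and at most $Z=q^{m_l+d+2}$ claims on $l$. The guess circuit has at most $2Z$ nodes. The forget circuit has at most $Z+q+dq^{d(d+2)}+Z(m+1)(q+1)q$ nodes. There are at most $q^{d(d+2)}+Z(m+1)$ gates. Since $q\ge\max\{8,d,m+1\}$, each count is at most $q^{m_l+(d+3)^2}$.

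\textit{(b)} The bound on the terms follows from Lemma~\ref{lem:circuits}. We prove the formula by backward induction. It holds at $h=H$ by definition.

Suppose $h<H$ is not a mixing step. Then $\alpha_{h+1}=\alpha_h$, and step $h+1$ is not a gate step, so $|J_{h+1}|\le1$. It follows that $\max_{a'}F_{h+1}(z',a')=\sum_l\val(z_l')$. Passing from a test to its root preserves the value, by \eqref{eq:guess}. Therefore
\[
Q_h^\star(z,a)=\frac{H-h+1}2+\alpha_h\Big(\sum_{l\in J_h}\big(c(z_l,a)+\E[\val(z_l')]\big)+\sum_{l\notin J_h}\val(z_l)\Big),
\]
which is the required formula.

Now suppose $h<H$ is a mixing step with state $(B^1,\dots,B^d)$, and write $S_l=S_{B^l}$. At the following gate step, $\max_{a'}F_{h+1}(z',a')$ equals $dD_{\mathbf E}$ in case (i) and $0$ in case (iii). For case (ii), Lemma~\ref{lem:score} shows that $S_l\ge j_l$ is equivalent to $S_l\ge\min\{j_l,m+1\}$. By \eqref{eq:gate}, the maximum in that case is
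\[
\frac1{m+1}\max\Big\{0,\ \sum_l\Ind{S_l\ge j_l}-(d-1)\Big\}=\frac1{m+1}\prod_l\Ind{S_l\ge j_l}.
\]
Inserting the transition probabilities gives
\[
\gamma\,\E\big[\max_{a'}F_{h+1}(z',a')\big]=\frac\lambda{q^d}\sum_{\tau\in\FF_q^d}\max_i\sum_{l\ne i}B^l_{\tau_l}+\frac\lambda{q^d}\sum_{j:\,\min_lj_l\le m}\ \prod_l\Ind{S_l\ge j_l}.
\]
The last sum omits $(q-m)^d$ tuples $j$, and for each of them the product equals $\prod_l\Ind{S_l=q}$. Since $\lambda(q-m)^d/q^d=\lambda^{1-d}$, the bonus in \eqref{eq:bonus} supplies exactly the omitted terms. Moreover,
\[
\sum_{j\in\{1,\dots,q\}^d}\prod_l\Ind{S_l\ge j_l}=\prod_lS_l=\sum_{\tau\in\FF_q^d}\prod_lB^l_{\tau_l}.
\]
Using $\alpha_{h+1}=\gamma\alpha_h$ and then \eqref{eq:drop}, we obtain
\[
Q_h^\star(z,a)-\frac{H-h+1}2=\frac{\alpha_h\lambda}{q^d}\sum_{\tau\in\FF_q^d}\Big(\max_i\sum_{l\ne i}B^l_{\tau_l}+\prod_lB^l_{\tau_l}\Big)=\alpha_h\sum_l\frac{S_l}{q-m}=\alpha_hF_h(z,a).
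\]

\textit{(c)} At a given state of a mixing step, Lemma~\ref{lem:score} shows that the bonus is nonzero for at most one $\theta$, namely the tuple of guesses. The bonus is at most $\alpha_h$. So the mixing steps contribute at most $\sum_{i\ge0}\alpha^2\gamma^{2i}/M\le2d\alpha^2/M$.

For the last step, note that $L\le4m\log_2q\le4\log_2M$ and $\log_2M\ge3$. A round therefore has at most $9d\log_2M$ steps, and at least $d\ln M$ rounds end before step $H$. Thus $\alpha_H\le\alpha\gamma^{d\ln M}\le\alpha/\sqrt M$. Since $|F_H|\le2d$, the last step contributes at most $4d^2\alpha^2/M$.

\textit{(d)} We have $J_1=\{1\}$. Arm $a$ of the start node has value $1$ if $\sum_l\theta_l(1)$ lies in its half of $\FF_q$, and value $0$ otherwise. This sum is uniform on $\FF_q$ when $\theta$ is uniform.
\end{proof}

Lemma~\ref{lem:circuits} and $\alpha\le1/(8d)$ also show that all mean rewards lie in $[\frac14,\frac34]$.

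\section{Embedding in a Metric Space}\label{app:embed}

\begin{definition}
A \textbf{rounding scheme} of format $(n_1,\dots,n_t)$ consists of measurable maps $\mu_l:\S\to\Delta([n_l])$ and points $x_s\in\S$, one for each $s\in\prod_l[n_l]$, such that $\mu_l(x_s)$ is the point mass at $s_l$. For $y\in\mathbb R^{n_l}$ we write $\langle\mu_l(x),y\rangle$ for the mean of $y$ under $\mu_l(x)$.
\end{definition}

From here on let $\Lambda=1+\log_2K$.

\begin{lemma}\label{lem:embed}
Suppose $\S$ contains $N\le K$ points at pairwise $\D$-distance at least $r$. Then there is a rounding scheme with $N/(16\Lambda^2)^t\le\prod_ln_l\le N$ such that every map $x\mapsto\langle\mu_l(x),y\rangle$ is $(32\Lambda\|y\|_\infty/r)$-Lipschitz with respect to $\D_l$.
\end{lemma}
\begin{proof}
\textbf{Step One (Clusters)}: Put $\delta=r/(2\Lambda)$. Pick an unprocessed point, and let $A_j$ be the set of unprocessed points within $\D_1$-distance $j\delta$ of it. Some integer $0\le j\le\log_2K$ has $|A_{j+1}|\le2|A_j|$. Keep $A_j$ as a cluster, discard $A_{j+1}\setminus A_j$, and repeat with the points outside $A_{j+1}$. This keeps at least half of the points. The clusters have $\D_1$-diameter less than $r$ and lie more than $\delta$ apart.

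Apply the same procedure to the survivors with $\D_2,\dots,\D_t$ in turn. At least $N/2^t$ points remain. Any two of them are at distance at least $r$ in some $\D_l$, so their $t$-tuples of cluster labels are distinct.

\textbf{Step Two (A Regular Tree)}: Arrange these tuples in their prefix tree. Group the nodes at depth $t-1$ according to the integer part of $\log_2$ of their number of children. There are at most $\Lambda$ groups. Keep the group with the most children in total, and trim each of its nodes to the same power of two, say $b_t$. This retains at least a $1/(2\Lambda)$ fraction of the leaves. Repeat at depths $t-2,\dots,0$, noting that the surviving subtrees one level down always have equal size. We obtain a subtree in which each node at depth $l-1$ has exactly $b_l$ children, and $\prod_lb_l\ge N/(4\Lambda)^t$.

\textbf{Step Three (Coloring)}: Let $n_l=\max\{1,\lfloor b_l/(2\Lambda)\rfloor\}$, so that $n_l\ge b_l/(4\Lambda)$. Color the $\D_l$-clusters independently and uniformly with $n_l$ colors. The children of a node at depth $l-1$ carry distinct clusters, so they miss a given color with probability at most $e^{-2\Lambda}<1/K$. There are at most $K$ pairs of such a node and a color. Hence for some coloring every node at depth $l-1$ has children of all colors. Fix such a coloring for each $l$. Descending the tree, we find for every $s\in\prod_l[n_l]$ a point $x_s$ whose colors are $s$.

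\textbf{Step Four (Rounding)}: Let $X_{l,c}$ be the set of surviving points whose $l$-th color is $c$. For $c\ge2$ let $\mu_l(x)$ give mass $\max\{0,1-2\D_l(x,X_{l,c})/\delta\}$ to $c$, and let it give the remaining mass to color $1$. The sets $X_{l,c}$ are more than $\delta$ apart. So at most one $c\ge2$ has positive mass at any $x$, and $\mu_l(x_s)$ is the point mass at $s_l$. Finally,
\[
\langle\mu_l(x),y\rangle=y_1+\sum_{c\ge2}(y_c-y_1)\,\mu_l(x)(c).
\]
Each term of the sum is $(4\|y\|_\infty/\delta)$-Lipschitz, and at most two terms differ between any two points.
\end{proof}

\section{Regret Bounds}\label{app:regret}

\begin{lemma}\label{lem:hard}
Take a rounding scheme with $n=\prod_ln_l\le K$. Let $K\ge2$, $H\ge32t^2\log_2^2K$ and $0<\bar\alpha\le1/(16t)$. There is a finite family of MDPs on $\S$, with common transitions and a common initial state, whose optimal value functions have the form
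\begin{equation}\label{eq:form}
Q_h^\star(x,a)=\frac{H-h+1}2+\sum_l\langle\mu_l(x),y_{h,a,l}\rangle,\qquad\|y_{h,a,l}\|_\infty\le2\bar\alpha,
\end{equation}
and for which the following holds with $\epsilon=\frac14\min\{\bar\alpha,\ \sqrt{n/K}\,(2t\log_2K)^{-Ct^3}\}$. On average over the family, every online agent has expected regret at least $\epsilon K$, and every agent making $K$ simulator queries has expected suboptimality at least $\epsilon$.
\end{lemma}
\begin{proof}
\textbf{Step One (Parameters)}: Let $q$ be the least power of two with $q\ge8t^2\Lambda^2$, and set $m_l=\lfloor\log_qn_l\rfloor-(t+3)^2$. Keep the coordinates with $m_l\ge1$, and let $d$ be their number. We ignore the other coordinates and fix their entries of $s$ to $1$.

If $d\ge1$, then $m\le\Lambda$ and $M\le K$, so Section~\ref{sec:construction} and Lemma~\ref{lem:grid} apply, and $|\Sigma_{h,l}|\le n_l$. If $d=0$, we use instead a one-state family with $\Theta=\{0,1\}$ and $M=2$. Its first reward has mean $\frac12+\alpha\Ind{a=\theta}$, and all other rewards and all reference rewards have mean $\frac12$. This family has the form \eqref{eq:form} and satisfies parts (c) and (d) of Lemma~\ref{lem:grid} with $d$ replaced by $1$. In both cases $M\ge n/q^{t((t+3)^2+1)}$. We take
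\[
\alpha=\min\Big\{\bar\alpha,\ \frac1{16t}\sqrt{M/K}\Big\}\ge4\epsilon.
\]

\textbf{Step Two (Extension to $\S$)}: Relabel the states through surjections $[n_l]\to\Sigma_{h,l}$, fixing one label of each node for use as a destination. Then $\M_\theta$ lives on the full grid. Define an MDP on $\S$ as follows. At $(h,x,a)$, draw $s$ from $\prod_l\mu_l(x)$, draw $s'$ from the grid transition at $(h,s,a)$, and move to $x_{s'}$. The reward is an independent Bernoulli variable with mean $\E_s[r_h^\theta(s,a)]$. The initial state is the point $x_s$ for the initial grid state $s$. Extend the reference rewards in the same way.

By backward induction, the optimal $Q$-value at $(x,a)$ is the mean over $s$ of the grid value at $(s,a)$. Indeed, if this holds at step $h+1$, then the optimal value at $x_{s'}$ equals the grid value at $s'$, and the Bellman equation gives it at step $h$. Lemma~\ref{lem:grid}(b) now yields \eqref{eq:form}. Part (d) is unchanged, and part (c) persists by Jensen's inequality.

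\textbf{Step Three (Information)}: Fix an agent. Let $\PP_\theta$ and $\PP_\circ$ be the laws of its interaction under the rewards $r^\theta$ and $r^\circ$. For Bernoulli means $p,p'\in[\frac14,\frac34]$ the relative entropy is at most $\frac{16}3(p-p')^2$. We apply the chain rule and average over $\theta$ inside the expectation under $\PP_\circ$, which does not depend on $\theta$. By (c), each episode or simulator query contributes at most $32t^2\alpha^2/M$. Hence
\[
\frac1M\sum_\theta\KL(\PP_\circ\,\|\,\PP_\theta)\le\frac{32t^2\alpha^2K}M\le\frac18.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac14$.

Consider the first action of a given episode, or the first action of the returned policy. Under $\PP_\circ$ its law does not depend on $\theta$, so by (d) it is suboptimal for a uniform $\theta$ with probability $\frac12$. Under $\PP_\theta$ it is therefore suboptimal with average probability at least $\frac14$. Each such error costs $\alpha$.
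\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $r\in(0,1]$ and apply Lemma~\ref{lem:embed} with $N=\min\{N_r,K\}$. Then apply Lemma~\ref{lem:hard} with $\bar\alpha=r/(64t\Lambda)$. Each term of the sum in \eqref{eq:form} is $(1/t)$-Lipschitz in its metric, so Assumption~\ref{ass} holds. Since $r\le1$, we have $\min\{rK,\sqrt{NK}\}=\min\{rK,\sqrt{N_rK}\}$. Choosing $r$ so that this is at least $\Psi(K)/2$ proves both lower bounds.

The middle inequality holds because Assumption~\ref{ass} makes $Q_h^\star(\cdot,a)$ $1$-Lipschitz with respect to $\D$. For the last inequality we use the following guarantee for optimistic $Q$-learning~\cite{SS,DVZ}. If the state-action pairs are split into $N'\le2K$ known cells, on each of which every $Q_h^\star$ varies by at most $\eta$, then the expected regret is $\lesssim\sqrt{H^5N'K}+\eta HK$.

Take $r=2\Psi(K)/K$. If $r>1$, the trivial bound $HK$ suffices. Otherwise $rK>\Psi(K)$, so the definition of $\Psi$ forces $\sqrt{N_rK}\le\Psi(K)$. A maximal $r$-packing gives $N'\le2N_r\le 2K$ cells with $\eta=2r$, and the bound follows.
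\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:add} and~\ref{cor:tile}]
For a tile coding, $N_r=N$ for all $r\le1$, so $\Psi(K)=\sqrt{NK}$. On $[0,1]^d$ the number $N_r$ has order $r^{-d}$, so $\Psi(K)$ has order $K^{(d+1)/(d+2)}$.

For smoothness $\beta$, let $b=\lfloor K^{1/(d+2\beta)}\rfloor$. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Take the rounding scheme of format $(b,\dots,b)$ in which $x_s=s/b$, and $\mu_l(x)$ gives mass $\psi(bx_l-c)$ to each $c\ge2$ and the rest to $1$. The $C^\beta$ norm of $x_l\mapsto\langle\mu_l(x),y\rangle$ is $O(b^\beta\|y\|_\infty)$. So Lemma~\ref{lem:hard} produces instances in the class for some $\bar\alpha$ of order $b^{-\beta}$. Since $\sqrt{b^d/K}$ has the same order, the regret is $\gtrsim Kb^{-\beta}\ge K^{(d+\beta)/(d+2\beta)}$.
\end{proof}

\section{Short Horizons}\label{app:short}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
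Let $0<\zeta\le1$. The function $Q_h^\star(\cdot,1)-Q_h^\star(\cdot,0)$ is a constant in $[-H,H]$ plus an average of $d$ univariate $2$-Lipschitz functions vanishing at $0$. Such functions have a $\zeta$-net in the supremum norm of log-cardinality $O(d/\zeta+\log H)$. Let $\Pi$ be the class of policies that act at each step according to the sign of a net element. Then $\ln|\Pi|\le CdH^2/\zeta$, and some policy in $\Pi$ loses at most $\zeta$ in $Q_h^\star$ at every state and step.

\textbf{Online}: Draw the binary tree of outcomes of each episode in advance. Each policy selects one of $2^H$ action sequences, and the agent can tell which policies agree with the observed trajectory. This suffices to run \textsc{Exp4} with experts $\Pi$ and $2^H$ arms. Its expected regret with $A$ arms and losses in $[0,1]$ is at most $\sqrt{2AK\ln|\Pi|}$~\cite{BC}. The total regret is thus at most $H\sqrt{2^{H+1}K\ln|\Pi|}+\zeta HK$. Take $\zeta=K^{-1/3}$.

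\textbf{Simulator}: Let $w=\lceil\sqrt H\rceil$ and let $1/\zeta$ be an integer. We compute estimates $\widehat Q_h$ backward in $h$. Let $\widehat V_h$ be $\max_a\widehat Q_h$ clipped to $[0,H]$, and let $\Delta_h=\|\widehat Q_h-Q_h^\star\|_\infty$. Both are zero for $h>H$. Call the points $i\zeta e_l\in[0,1]^d$ \emph{anchors}, where $i$ is an integer and $e_l$ is a coordinate vector.

From each anchor and action at step $h$, simulate rollouts of $w$ steps, stopping at the horizon, with uniformly random actions after the first. Score each rollout by its rewards plus $\widehat V_{h+w}$ at its final state. The importance weights are at most $2^w$. By Hoeffding's inequality, $C4^wH^2\zeta^{-2}\ln(2dH|\Pi|/\zeta)$ rollouts estimate the expected score of every policy in $\Pi$ to within $\zeta$, with total failure probability at most $\zeta$ over all steps, anchors and actions. The largest estimate, denoted $\widetilde Q_h$, is then within $\Delta_{h+w}+(w+1)\zeta$ of $Q_h^\star$ at the anchor.

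Additivity gives $Q_h^\star(x,a)=\sum_lQ_h^\star(x_le_l,a)-(d-1)Q_h^\star(0,a)$. Define $\widehat Q_h$ by the same formula, using $\widetilde Q_h$ at the nearest anchors. Then
\[
\Delta_h\le2d\big(\Delta_{h+w}+(w+1)\zeta\big),\qquad\text{so}\qquad\Delta_h\le w(w+1)(2d)^w\zeta.
\]
The greedy policy has suboptimality at most $2H\max_h\Delta_h$, and the failure event adds at most $H\zeta$ in expectation. It therefore suffices to take $\zeta$ of order $\epsilon(2d)^{-C\sqrt H}$. The number of queries is at most $(2d)^{C\sqrt H}\zeta^{-4}$, which has the stated form.
\end{proof}

\end{document}
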